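# The noise tolerance of Hebbian couplings in dense Hopfield networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A dense Hopfield student with $p$-body interactions retains nothing of its training set except its Hebbian couplings. For even $p$, replica calculations predict that it retrieves the pattern of a 2-body teacher from $M\sim N^{p-1}$ examples up to a teacher temperature $T^*\sim N^{1-2/p}$. We determine how far any other way of reading the same couplings can raise this tolerance. For every fixed $p\ge3$, every $M\ge N$ and a paramagnetic one-pattern teacher away from criticality, we find the optimal tolerance up to a factor $\sqrt{\log N}$. At $M\sim N^{p-1}$, it is exactly of order $N^{p/2-1}$ and is reached in polynomial time. Beyond this load, it has a plateau. For odd $p$, no number of examples raises it by more than $O(\sqrt{\log N})$. For even $p$, polynomial growth resumes only at $M\sim N^{p^2/2-p+1}$. The impossibility result holds for exact integer couplings and unlimited computation. It follows from a general inequality: under a lower bound on the data density, a neuron with $D$ Hebbian couplings of bounded order retains at most $O(D\log D)$ examples' worth of evidence about the correlations that it does not store.

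## 1 Introduction

Hopfield networks store data in couplings that are summed over the training set by Hebb's rule [1]. Dense Hopfield networks use couplings among $p\ge3$ neurons, which raises their capacity to order $N^{p-1}$ patterns [2,3]. In the teacher-student setting, the stored vectors are noisy examples produced by another network, and the task is to recover the pattern that generated them [4].

Thériault and Tantari (T & T) studied this task for dense students [5] (see also [6]). One of their findings concerns a student with even $p$ that is trained by a 2-body teacher. With $M\sim N^{p-1}$ examples, it tolerates a teacher temperature of order $N^{1-2/p}$. This tolerance approaches order $N$ as $p$ grows, and T & T ask whether exponential interactions could attain order $N$ with exponentially many examples. Extensive tolerance also occurs in dense networks with noisy synapses [7,8], and the sample cost of Hebbian learning has been studied for other structured data [9].

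These results describe what a network retrieves under its own Hamiltonian. They leave open whether the tolerance is limited by the *retrieval rule* or by the *information in the couplings*. The question is specific to the mismatched setting of [5]. The teacher's signal lies in pair correlations, and a $p$-body student stores no pair correlation.

In this work, we answer the question, up to a factor $\sqrt{\log N}$, for a paramagnetic one-pattern teacher, all fixed $p\ge3$ and all $M\ge N$. Both limitations occur. At the load considered by T & T, a different readout improves the tolerance from $N^{1-2/p}$ to $N^{p/2-1}$. In particular, 4-body couplings and $N^3$ examples already give a tolerance of order $N$. At higher loads, Hebb's rule discards almost all of the additional information, and no readout can recover it.

In Section 2, we review the earlier results. In Section 3, we define the model and two decoders. In Section 4.1, we bound the error of these decoders. In Section 4.2, we state a general limit on Hebbian couplings, which we apply to the student in Section 4.3. In Section 4.4, we discuss the resulting phase diagram. The longer proofs are in the Appendices, and none of them uses replicas.

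## 2 Overview of earlier results

For a 2-body teacher and even $p\ge4$, T & T identify two scalings in which the student retrieves the signal [5]:

- a finite-noise scaling, with $M\sim N^{p/2}$ and $T^*\sim1$;
- a large-noise scaling, with $M\sim N^{p-1}$ and $T^*\sim N^{1-2/p}$.

Both rely on the *mean* of a coupling, which has size $M(NT^*)^{-p/2}$. For odd $p$, this mean vanishes.

With access to the examples themselves, the problem resembles the spiked covariance model, whose threshold is $T^*\sim\sqrt{M/N}$ [10]. With access to the couplings only, we observe the off-diagonal part of a sample moment tensor. One of our decoders unfolds this tensor into a matrix, as Montanari and Richard do for tensor PCA [11]. Here the unfolding detects a spike in the *fluctuations* of the tensor, so it also works when the mean is zero.

A natural way to prove impossibility would be to replace the couplings by Gaussian variables. Mikulincer proves such a central limit theorem for $M\gg N^{2p-1}$, in Wasserstein distance and for several classes of continuous isotropic laws [12]. This does not suffice here. The plateau starts at $N^{p-1}$, and for $p=4$ it ends well before $N^{2p-1}$. Moreover, a Wasserstein bound does not control a decoder that uses the arithmetic of the exact couplings.

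We instead compare sums of different lengths through the Efron–Stein decomposition. This idea is due to Dembo, Kagan and Shepp [13], and its second-order form is due to Johnson [14]. Johnson's argument takes a spectral gap for the sum as an input. Our main technical step is to establish such a gap for a high-dimensional integer sum with only $O(D\log D)$ terms.

That step borrows the entropy argument of [15] and the decoupling of polynomials used in Littlewood–Offord theory [16]. Related work on data streams uses Fourier analysis to extract linear structure from an algorithm [17], and transfers lower bounds from real to integer sketches for discrete Gaussian inputs [18]. We are not aware of an earlier bound that gives the plateau.

## 3 Teacher-student setting

### 3.1 Examples and couplings

Fix $p\ge3$ and $\beta_0<1/2$. Throughout, $N\ge2p$, $M\ge N$ and $0<\beta^*=1/T^*\le\beta_0$. Unless stated otherwise, the positive constants $c,C$ depend only on $p$ and $\beta_0$.

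The pattern $\xi^*$ is uniform on $\{-1,1\}^N$. Given $\xi^*$, the examples $\sigma^1,\dots,\sigma^M$ are independent with law

$$P(\sigma|\xi^*)\propto\exp\Big(\frac{\beta^*}{N}(\xi^*\cdot\sigma)^2\Big).\tag{1}$$

This is the 2-body teacher of [5], which is paramagnetic for $\beta^*<1/2$. Write $\chi_S(\sigma)=\prod_{i\in S}\sigma_i$. The student's couplings and Hamiltonian are

$$J_S=\sum_{a=1}^M\chi_S(\sigma^a)\quad(|S|=p),\qquad H[\xi|\sigma]=-\frac{p!}{N^{p-1}}\sum_{|S|=p}J_S\,\chi_S(\xi).\tag{2}$$

We denote the uniform average on a hypercube by $\mathbb E_0$, and the associated inner product and norm by $\langle\cdot,\cdot\rangle_0$ and $\|\cdot\|_2$. In Appendix A, we show that for $|S|=k\le p$,

$$\mathbb E[\chi_S(\sigma)|\xi^*]=c_k\,\chi_S(\xi^*),\qquad c_k=0\ \ (k\text{ odd}),\qquad c_k\asymp(\beta^*/N)^{k/2}\ \ (k\text{ even}).\tag{3}$$

### 3.2 Decoders

A *decoder* is any map, possibly randomized, from $J$ to a pattern $\hat\xi\in\{-1,1\}^N$. It may know all the hyperparameters and use unlimited computation. Every sampling rule or dynamics for (2) is a decoder, provided that its initial condition uses no information beyond $J$. Since (1) determines $\xi^*$ only up to sign, we measure performance by $\mathbb Eq^2$, where $q=\hat\xi\cdot\xi^*/N$.

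We use two decoders.

- The *ground-state decoder* returns a minimizer of $H[\,\cdot\,|\sigma]$.
- The *spectral decoder* returns the signs of a top eigenvector of the $N\times N$ matrix

$$\Gamma_{ij}=\sum_{|R|=p-1,\ i,j\notin R}J_{R\cup\{i\}}J_{R\cup\{j\}}.\tag{4}$$

The second one runs in time polynomial in the size of $J$. It also has a simple meaning. The local field of neuron $i$ at an input $x$ is proportional to $h_i(x)=\sum_{R\not\ni i}J_{R\cup\{i\}}\chi_R(x)$, and $\Gamma_{ij}=\mathbb E_0[h_ih_j]$. The decoder therefore finds the principal component of the trained student's response to random inputs.

## 4 Results and Discussion

### 4.1 Retrieval from the couplings

**Theorem 1.** *The spectral decoder satisfies*

$$\mathbb Eq^2\ge1-C\,T^*\Big(\sqrt{N/M}+N^{1-p/2}\Big).\tag{5}$$

*If $p$ is even, the ground-state decoder satisfies*

$$\mathbb Eq^2\ge1-\frac CN-C\,[T^*]^{p/2}\Big(\sqrt{N/M}+\frac{N^{p/2}}M\Big).\tag{6}$$

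The proof is in Appendix B. Eq. (6) confirms retrieval in both scalings of T & T when the load is a large enough constant. Eq. (5) goes further. For $M\le N^{p-1}$, it reaches the scale $\sqrt{M/N}$ of the spiked covariance model, although no pair correlation has been stored.

Heuristically, the $\binom N{p-1}$ columns of the unfolded tensor act like new samples drawn from the empirical covariance of the examples. The term $N^{1-p/2}$ in (5) is the sampling error of these columns, and it does not decrease with $M$. We now show that this error is essentially unavoidable.

### 4.2 What a Hebbian neuron retains

Consider a single neuron $s\in\{-1,1\}$ with inputs $x\in\{-1,1\}^n$. Let $\mathcal R$ be any family of $D\ge1$ subsets of $[n]$, each of size at most $d$. Given samples $(x^a,s_a)_{a\le M}$, the neuron stores

$$Y=\sum_{a=1}^Ms_a\,\varphi(x^a)\in\mathbb Z^D,\qquad\varphi(x)=(\chi_R(x))_{R\in\mathcal R}.$$

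Let $\Pi$ be the orthogonal projection onto the span of $\{\chi_R:R\in\mathcal R\}$.

**Theorem 2.** *Let $P_+$ and $P_-$ have densities $w(x)\pm s\,b(x)\ge c_0>0$ with respect to the uniform law of $(x,s)$. Let $\mathcal L_\pm$ be the law of $(x^1,\dots,x^M,Y)$ when the samples are i.i.d. from $P_\pm$. Then*

$$d_{\rm TV}(\mathcal L_+,\mathcal L_-)\le C\Big(\sqrt M\,\|\Pi b\|_2+\sqrt{\min\{M,\,D\log(2D)\}}\ \|b-\Pi b\|_2\Big),\tag{7}$$

*where $C$ depends only on $d$ and $c_0$.*

The stored correlations $\Pi b$ benefit from all $M$ examples. The others benefit from at most $O(D\log D)$ of them, even if all the inputs $x^a$ are revealed.

The proof has three steps. Suppose that $Y$ almost determines an unstored sum $\sum_as_a\chi_A(x^a)$ after $CD\log(2D)$ examples. Then an entropy and Fourier argument produces a polynomial in the stored features that is close to $\chi_A/3$ modulo one (Appendix D). No such polynomial exists (Appendix C). The Efron–Stein decomposition turns this fact about one sample size into a bound for all larger ones (Appendix E).

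The logarithm in (7) cannot be removed. Erdős and Rényi showed that weighing $O(M/\log M)$ uniformly random subsets of $M$ coins, each having one of two known weights, determines all the weights with probability tending to one [19]. Take $\mathcal R=\{\emptyset,\{1\},\dots,\{n\}\}$ and $M=\lfloor cD\log D\rfloor$ with $c$ small. Then $Y$ and the inputs determine every $s_a$ with high probability. For $w=1$ and $b=M^{-1/2}x_1x_2$, the left side of (7) is therefore bounded away from zero, although $\Pi b=0$.

### 4.3 A limit on every decoder

**Theorem 3.** *Every decoder satisfies*

$$\mathbb Eq^2\le\frac1N+C\beta^*\sqrt{\frac{\min\{M,\,N^{p-1}\log N\}}N}+C\,\mathbf 1_{\{p\text{ even}\}}\,[\beta^*]^{p/2}\sqrt{\frac MN}.\tag{8}$$

*Proof.* The bound is trivial for $\beta^*>1/8$ if $C\ge8$, so assume $\beta^*\le1/8$. Fix a site $i$ and condition on $(\xi^*_j)_{j\ne i}$. Put

$$s=\sigma_i,\qquad x=(\sigma_j)_{j\ne i},\qquad z=\sum_{j\ne i}\xi^*_jx_j.$$

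When $\xi_i^*=\pm1$, the density of one example is $Z^{-1}e^{\beta^*(z\pm s)^2/N}$, where $1\le Z\le(1-2\beta^*)^{-1/2}$ by (10) below. This density is at least $\sqrt3/2$ and has the form $w\pm sb$, with

$$b(x)=Z^{-1}e^{\beta^*(z^2+1)/N}\sinh(2\beta^*z/N).$$

We have $|b|\le C\beta^*N^{-1}|z|\,e^{z^2/(8N)}$. Eq. (10) also gives $\mathbb E_0e^{3z^2/(8N)}\le2$, so

$$\|b\|_2\le C\beta^*/\sqrt N.$$

Let $\mathcal R$ consist of the $(p-1)$-subsets of $[N]\setminus\{i\}$, so that $D\asymp N^{p-1}$. For $R\in\mathcal R$, the coefficient $\langle b,\chi_R\rangle_0$ is the mean of $s\chi_R(x)$ under $P_+$, which is $\pm c_p$ by (3). Hence

$$\|\Pi b\|_2=c_p\sqrt D\le C\,\mathbf 1_{\{p\text{ even}\}}[\beta^*]^{p/2}N^{-1/2}.$$

The couplings that contain $i$ form the vector $Y$, and the others are functions of $x^1,\dots,x^M$. By Theorem 2, the total variation distance $\tau$ between the laws of $J$ under $\xi^*_i=1$ and $\xi^*_i=-1$ is at most the sum of the last two terms of (8).

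For $j\ne i$, the variable $\hat\xi_i\hat\xi_j\xi_j^*$ is now a randomized function of $J$ with values $\pm1$. Its correlation with the uniform sign $\xi_i^*$ is at most $\tau$. Averaging over the conditioning and using

$$\mathbb Eq^2=\frac1N+\frac1{N^2}\sum_{i\ne j}\mathbb E[\xi_i^*\,\hat\xi_i\hat\xi_j\xi_j^*]$$

gives (8). ∎

### 4.4 Phase diagram of noise tolerance

Define

$$T_p(M)=\max\Bigg\{\sqrt{\frac{\min\{M,N^{p-1}\}}N},\ \ \mathbf 1_{\{p\text{ even}\}}\Big(\frac MN\Big)^{1/p}\Bigg\}.\tag{9}$$

**Corollary 4.** *Let $N\to\infty$ with $p\ge3$ fixed, $M\ge N$ and $\beta^*\le\beta_0<1/2$.*

1. *If $T^*/T_p(M)\to0$, one of the two decoders of Section 3.2 achieves $\mathbb Eq^2\to1$.*
2. *If $T^*/(T_p(M)\sqrt{\log N})\to\infty$, every decoder has $\mathbb Eq^2\to0$.*

*The factor $\sqrt{\log N}$ can be omitted if $M=O(N^{p-1})$, or if $p$ is even and $M\ge N^{p^2/2-p+1}(\log N)^{p/2}$.*

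*Proof.* If the first entry of (9) is the maximum, use (5). Otherwise, $M>N^{p-1}$, so $N^{p/2}/M\le\sqrt{N/M}$ and we use (6). The remaining claims follow from (8). ∎

Writing $M=N^\gamma$, we obtain the following phases.

| Load | Optimal tolerance, up to $\sqrt{\log N}$ | Decoder |
|---|---|---|
| $1\le\gamma\le p-1$ | $N^{(\gamma-1)/2}$ | spectral |
| $\gamma\ge p-1$, $p$ odd | $N^{p/2-1}$ | spectral |
| $p-1\le\gamma\le p^2/2-p+1$, $p$ even | $N^{p/2-1}$ | spectral |
| $\gamma\ge p^2/2-p+1$, $p$ even | $N^{(\gamma-1)/p}$ | ground state |

At $\gamma=p-1$, the optimal tolerance is the $p/2$-th power of the value $N^{1-2/p}$ found by T & T. The scale $N$ at which their tolerance saturates is thus not a limit of the couplings.

The plateau begins at the same scale as the storage capacity. For $p=4$, going from $N^3$ to $N^5$ examples gains at most a factor $O(\sqrt{\log N})$. For $p=6$, the same is true from $N^5$ to $N^{13}$. When $p$ is odd, the bound (8) is uniform in $M$, so even an exponentially large training set does not end the plateau. When $p$ is even, the plateau ends once the mean of the couplings becomes the stronger signal. From there on, the student's own ground state has the optimal order of tolerance.

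For odd $p$, the plateau also holds for the Krotov–Hopfield Hamiltonian, which is proportional to $-\sum_a(\xi\cdot\sigma^a)^p$ and contains couplings of all odd orders up to $p$ [3]. In the proof of Theorem 3, we take $\mathcal R$ to consist of all even sets of size at most $p-1$. We still have $D\asymp N^{p-1}$, and $\Pi b=0$ because $b$ is odd.

## 5 Conclusion

We determined, up to a factor $\sqrt{\log N}$, the largest noise at which the pattern of a paramagnetic 2-body teacher can be recovered from $p$-body Hebbian couplings. At the load studied by T & T, the tolerance improves from $N^{1-2/p}$ to $N^{p/2-1}$, and no decoder improves its order further. At higher loads, the couplings reach a plateau that is permanent for odd $p$ and spans a polynomial range of $M$ for even $p$.

We have not determined whether the factor $\sqrt{\log N}$ is needed on the plateau. It is needed in Theorem 2, but the example that shows this reveals the inputs. We have also not located the constant in front of the threshold. Finally, Theorem 2 does not use the form of the teacher, so it could serve to study other teachers and diluted students.

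## A Teacher moments

In Appendices A and B, we condition on $\xi^*$ and abbreviate $\xi^*,\beta^*$ to $\xi,\beta$.

Let $y$ be a standard Gaussian variable. For a sum $z$ of at most $N$ uniform signs and $0\le t<1/2$, we have

$$1\le\mathbb E_0e^{tz^2/N}=\mathbb E_y\mathbb E_0e^{yz\sqrt{2t/N}}\le\mathbb E_ye^{ty^2}=(1-2t)^{-1/2}.\tag{10}$$

The same Gaussian identity represents (1) as a mixture. Given $h=y\sqrt{2\beta/N}$, the spins are independent with means $\xi_i\tanh h$. The mixing variable $y$ has density proportional to $e^{-y^2/2}\cosh^Nh$, where $1\le\cosh^Nh\le e^{\beta_0y^2}$.

Thus $c_k=\mathbb E\tanh^kh$, which vanishes for odd $k$. For even $k$, the inequality $|\tanh h|\le|h|$ gives the upper bound in (3). Restricting the expectation to $1\le|y|\le2$ gives the lower bound.

We use two standard inequalities.

- **Hypercontractivity** [20, Theorem 9.21]. A polynomial $F$ of degree at most $\ell$ on the hypercube satisfies $(\mathbb E_0|F|^k)^{1/k}\le(k-1)^{\ell/2}\|F\|_2$ for $k\ge2$.
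- **Sub-Weibull sums** [21, Theorem 3.1, in moment form]. Let $\ell\ge2$, and let $Z_a$ be independent centered variables with $\|Z_a\|_{L^k}\le k^{\ell/2}$ for all $k\ge2$. Then $\|\sum_{a\le M}Z_a\|_{L^k}\le C_\ell(\sqrt{kM}+k^{\ell/2})$ for all $k\ge2$.

**Lemma A.** *Let $2\le\ell\le p$. For any family of at most $81^N$ polynomials $F$ of degree at most $\ell$ with $\|F\|_2\le1$,*

$$\mathbb E\max_F\Big|\sum_{a\le M}\big(F(\sigma^a)-\mathbb EF(\sigma^a)\big)\Big|\le C\big(\sqrt{NM}+N^{\ell/2}\big).$$

*The same bound holds for a sum over any fixed subset of the examples.*

*Proof.* Choose $r>1$ with $r\beta_0<1/2$. By (10), the density of (1) has bounded $L^r$ norm under $\mathbb E_0$. Hölder's inequality and hypercontractivity give $\|F(\sigma^a)\|_{L^k}\le Ck^{\ell/2}$. Apply the bound on sums with $k=N$. The expected maximum of $81^N$ variables is at most $81$ times their largest $L^N$ norm. ∎

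## B Analysis of the two decoders

Here $\|\cdot\|$ is the operator norm and $|\cdot|$ is the Euclidean norm. Put

$$D=\binom{N-1}{p-1},\quad D'=\binom{N-2}{p-1},\quad\Delta=\sqrt{NM}+N^{p/2},\quad\varepsilon=\sqrt{N/M}+N^{1-p/2}.$$

Then $D/2\le D'\le D$, $\varepsilon\le2$ and $\Delta\asymp\varepsilon\sqrt{DM}$.

**Mean of $\Gamma$.** Let $X(\sigma)$ be the $N\times\binom N{p-1}$ matrix with entries $\sigma_i\chi_R(\sigma)\mathbf 1_{\{i\notin R\}}$. It satisfies

$$X(\sigma)X(\sigma)^\top=D'\sigma\sigma^\top+(D-D')I.$$

Write $X_a=X(\sigma^a)$, $\mu=\mathbb EX_a=c_pX(\xi)$, $\tilde X_a=X_a-\mu$ and $\tilde J=\sum_a\tilde X_a$. Since $\Gamma=(\sum_aX_a)(\sum_aX_a)^\top$, its mean is a multiple of $I$ plus $\lambda\,\xi\xi^\top/N$, where

$$\lambda=ND'\big(Mc_2+M(M-1)c_p^2\big).$$

Eq. (3) and the bound $\|\mu\|^2\le NDc_p^2$ give

$$\lambda\ge c\beta DM,\qquad M\|\mu\|\le C\sqrt\lambda.\tag{11}$$

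**Fluctuations of $\Gamma$.** With $U=\sum_{a\ne a'}\tilde X_a\tilde X_{a'}^\top$, we have

$$\Gamma-\mathbb E\Gamma=D'\sum_a\big(\sigma^a\sigma^{a\top}-\mathbb E\sigma^a\sigma^{a\top}\big)+(M-1)\big(\tilde J\mu^\top+\mu\tilde J^\top\big)+U.\tag{12}$$

The norm of an $N\times N$ matrix is at most twice the maximum of its bilinear form over a $1/4$-net of the unit sphere with at most $9^N$ points. Lemma A with $\ell=2$ therefore gives

$$\mathbb E\Big\|\sum_a\big(\sigma^a\sigma^{a\top}-\mathbb E\sigma^a\sigma^{a\top}\big)\Big\|\le C\sqrt{NM}.\tag{13}$$

For vectors $v,w$, the coefficient of $\chi_S$ in $v^\top X(\sigma)w$ is $\sum_{i\in S}v_iw_{S\setminus\{i\}}$. By Cauchy–Schwarz, this polynomial has $\|\cdot\|_2$ norm at most $\sqrt p\,|v||w|$. Lemma A with $\ell=p$ now shows that, for any fixed matrix $B$ with the shape of $X$ and any $\mathcal I\subset[M]$,

$$\mathbb E\Big\|\sum_{a\in\mathcal I}\tilde X_aB^\top\Big\|\le C\Delta\|B\|.\tag{14}$$

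By (11), the second term of (12) has expected norm at most $C\Delta\sqrt\lambda$.

For the third term, let $\mathcal I$ be a uniformly random subset of $[M]$. Then

$$U=4\,\mathbb E_{\mathcal I}\Big(\sum_{a\in\mathcal I}\tilde X_a\Big)\Big(\sum_{a\notin\mathcal I}\tilde X_a\Big)^\top.$$

Condition on the examples outside $\mathcal I$ and apply (14). Jensen's inequality gives $\mathbb E\|\sum_{a\notin\mathcal I}\tilde X_a\|\le\mathbb E\|\tilde J\|$, so

$$\mathbb E\|U\|\le C\Delta\kappa,\qquad\kappa^2=\mathbb E\|\tilde J\|^2.$$

To bound $\kappa$, note that

$$\tilde J\tilde J^\top=\sum_a\tilde X_a\tilde X_a^\top+U,\qquad\sum_a\tilde X_a\tilde X_a^\top\preceq2\sum_aX_aX_a^\top+2M\mu\mu^\top.$$

The last matrix has expected norm at most $CDM$, by (3) and (13). Hence $\kappa^2\le CDM+C\Delta\kappa$, which implies $\kappa\le C\sqrt{DM}$. Combining the three terms and using (11), we find

$$\frac{\mathbb E\|\Gamma-\mathbb E\Gamma\|}\lambda\le C\varepsilon\,\frac{DM+\sqrt{DM\lambda}}\lambda\le\frac{C\varepsilon}\beta.$$

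**Proof of (5).** Let $u=\xi/\sqrt N$, and let $v$ be a top unit eigenvector of $\Gamma$ with $u\cdot v\ge0$. The choice of sign does not affect $q^2$. From $v^\top\Gamma v\ge u^\top\Gamma u$, we get

$$|v-u|^2\le2\big(1-(u\cdot v)^2\big)\le4\|\Gamma-\mathbb E\Gamma\|/\lambda.$$

Each incorrect sign contributes at least $1/N$ to $|v-u|^2$. Therefore $1-q^2\le4|v-u|^2$, and (5) follows.

**Proof of (6).** For every $\zeta\in\{-1,1\}^N$,

$$\mathbb E\sum_SJ_S\chi_S(\zeta)=\frac{Mc_p}{p!}\Big[(\zeta\cdot\xi)^p+O(N^{p-1})\Big].$$

By Lemma A, the expected maximum over $\zeta$ of the deviation from this mean is at most $CN^{p/2}\Delta$. Comparing the ground state with $\xi$ gives

$$\mathbb E(1-q^p)\le\frac CN+\frac{C\Delta}{Mc_pN^{p/2}}.$$

For even $p$, we have $q^p\le q^2$ and $c_pN^{p/2}\ge c\beta^{p/2}$. This proves (6). ∎

## C Polynomials modulo one

For $y\in\mathbb R^m$, define $|y|_*=\min\{1,\operatorname{dist}(y,\mathbb Z^m)\}$, using Euclidean distance. This function is even and subadditive. For a scalar, it is the distance to the nearest integer.

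**Lemma B.** *For vectors $y_j\in\mathbb R^m$ and independent uniform signs $x_j$,*

$$\mathbb E_0\Big|\sum_jx_jy_j\Big|_*^2\ge\frac1{512}\,\big|(2y_j)_j\big|_*^2,$$

*where $(2y_j)_j$ is the concatenation of the vectors $2y_j$.*

*Proof.* Let $v_j$ be a shortest vector in $2y_j+\mathbb Z^m$, and put $r^2=\min\{1,\sum_j|v_j|^2\}$. We must bound the left side below by $r^2/512$.

Suppose that $|v_j|\ge1/8$ for some $j$. Flipping $x_j$ changes the sum by $\pm2y_j$, so at least one of the two values has $|\cdot|_*\ge1/16$. This gives the claim.

Otherwise, there is a set $\mathcal I$ such that $V=\sum_{j\in\mathcal I}|v_j|^2$ lies in $[r^2/64,\,1/32]$. We take all indices if the total is at most $1/32$, and otherwise add indices until $V\ge1/64$. Flipping all the signs in $\mathcal I$ preserves the law of the sum. Modulo $\mathbb Z^m$, the difference between the two sums is $Z=\sum_{j\in\mathcal I}x_jv_j$. Thus

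$$\mathbb E_0|Z|_*^2\le4\,\mathbb E_0\Big|\sum_jx_jy_j\Big|_*^2.$$

Since $|Z|_*=|Z|$ when $|Z|\le1/2$, we always have $|Z|_*^2\ge|Z|^2-4|Z|^4$. Also $\mathbb E_0|Z|^4\le3V^2$. Hence $\mathbb E_0|Z|_*^2\ge V-12V^2\ge V/2$, which completes the proof. ∎

**Lemma C.** *For each $d\ge0$, there is $\kappa_d>0$ with the following property. For every $n$, every $A\subset[n]$ and every real multilinear polynomial $F$ of degree at most $d$ in which $\chi_A$ has coefficient zero,*

$$\mathbb E_0\big|F-\chi_A/3\big|_*^2\ge\kappa_d.$$

*Proof.* Put $W=F-\chi_A/3$ and $\epsilon^2=\mathbb E_0|W|_*^2$. Constants in this proof depend only on $d$.

Suppose first that $|A|>d$. Take the alternating sum of $W$ over all flips of $d+1$ fixed coordinates in $A$. This sum eliminates $F$ and equals $\pm2^{d+1}/3$. Minkowski's inequality gives $1/3\le2^{d+1}\epsilon$.

For $|A|\le d$, we use induction on $d$. When $d=0$, we have $W=-1/3$. Let $d\ge1$ and write $W=\sum_{|R|\le d}\theta_R\chi_R$. We may assume that $2048^d\epsilon^2<1$.

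Partition $[n]$ into blocks $B_1,\dots,B_d$, and call $R$ *transversal* if it has exactly one element in each block. Then

$$\sum_{\omega\in\{-1,1\}^d}\omega_1\cdots\omega_d\,W(\omega_1x_{B_1},\dots,\omega_dx_{B_d})=2^d\sum_{R\text{ transversal}}\theta_R\chi_R(x).$$

The left side has mean square $|\cdot|_*$ at most $4^d\epsilon^2$. The right side is linear in each block. Apply Lemma B to the first block with the others fixed. Apply it next to the second block of the resulting vector, and continue. After $d$ steps,

$$\min\Big\{1,\sum_{R\text{ transversal}}|4^d\theta_R|_*^2\Big\}\le2048^d\epsilon^2<1.$$

The minimum is therefore the sum. If each coordinate is assigned to an independent uniform block, each $d$-set is transversal with probability $d!/d^d$. Averaging gives

$$\sum_{|R|=d}|4^d\theta_R|_*^2\le C\epsilon^2.\tag{15}$$

If $|A|=d$, then $\theta_A=-1/3$, so (15) gives $1/9\le C\epsilon^2$.

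If $|A|<d$, replace each $4^d\theta_R$ with $|R|=d$ by its residue in $[-1/2,1/2]$. These residues are the coefficients of a polynomial $V$ with $\|V\|_2\le C\epsilon$. Let $F'$ be the part of $F$ of degree less than $d$. Since $4^d\equiv1\pmod3$, we have at every point of the hypercube

$$4^dW\equiv V+4^dF'-\chi_A/3\pmod1.$$

The induction hypothesis for $4^dF'$ yields $\sqrt{\kappa_{d-1}}\le(4^d+C)\epsilon$. ∎

## D Conditional variance of an unstored sum

In Appendices D and E, we use the notation of Section 4.2. Constants depend only on $d$ and $c_0$.

**Lemma D.** *There is an integer $1\le K\le CD\log(2D)$ with the following property. Let $(x^a,s_a)_{a\le K}$ be i.i.d. with any density bounded below by $c_0$, and put $Y^{(K)}=\sum_{a\le K}s_a\varphi(x^a)$. Then, for every real function $f$,*

$$\mathbb E\operatorname{Var}\Big(\sum_{a\le K}s_af(x^a)\ \Big|\ x^1,\dots,x^K,Y^{(K)}\Big)\ge cK\,\|f-\Pi f\|_2^2.\tag{16}$$

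*Proof.* Let $k=\lceil C_1D\log(2D)\rceil\ge2$, where $C_1$ is a large constant. In Steps 1–4, we consider $2k$ *uniform* samples. Write $\mathbf x$ for their inputs and $\mathcal Q(f)$ for the corresponding left side of (16).

**Step 1: reduction to one character.** Fix $z\in\{-1,1\}^n$ and multiply every input coordinatewise by $z$. This preserves the law of the samples. It changes the coordinates of $Y^{(2k)}$ only by known signs, so it also preserves the conditioning. Hence $\mathcal Q(f(z\,\cdot))=\mathcal Q(f)$. Since $\mathcal Q$ is a quadratic form, averaging over $z$ gives

$$\mathcal Q(f)=\sum_A\langle f,\chi_A\rangle_0^2\,\mathcal Q(\chi_A).\tag{17}$$

Fix $A\notin\mathcal R$ and write $\mathcal Q(\chi_A)=2k\eta$. We will show that $\eta\ge\kappa_d/14$.

**Step 2: response to one spin flip.** Put

$$S=\sum_{a\le2k}s_a\chi_A(x^a),\qquad G=\mathbb E[S\,|\,\mathbf x,Y^{(2k)}].$$

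Expand the error as $G-S=\sum_{U\subset[2k]}e_U(\mathbf x)\prod_{a\in U}s_a$. By exchangeability, $\mathbb Ee_U^2$ depends only on $|U|$. The weights $w_j=\sum_{|U|=j}\mathbb Ee_U^2$ sum to $2k\eta$.

Let $G'=\mathbb E[G\,|\,\mathbf x,s_1,\dots,s_k]$. For fixed $\mathbf x$, this is a function of $Y'=\sum_{a\le k}s_a\varphi(x^a)$ alone. Let $\partial_aG'$ be half the difference between its values at $s_a=1$ and $s_a=-1$. Averaging over the last $k$ signs retains exactly the terms with $U\subset[k]$. Therefore

$$\frac1k\sum_{a\le k}\mathbb E\big(\partial_aG'-\chi_A(x^a)\big)^2=\frac1k\sum_jj\,w_j\frac{\binom kj}{\binom{2k}j}\le\frac1k\sum_jj2^{-j}w_j\le\eta.\tag{18}$$

**Step 3: an approximate eigenfunction of translations.** Fix $\mathbf x$, and abbreviate $\varphi_a=\varphi(x^a)$ and $t_a=\chi_A(x^a)$. Let $\pi$ be the law of $Y'$ on $\mathbb Z^D$, and let $\pi_a^\pm$ be its law given $s_a=\pm1$.

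Each coordinate of $Y'$ takes at most $k+1$ values. The signs are independent, so the mutual informations $I(s_a;Y')$ sum to at most the entropy of $Y'$. Relative entropy dominates the squared $\ell^2$ distance between square roots of probabilities. Consequently,

$$\sum_{a\le k}\sum_\pm\Big\|\sqrt{\pi_a^\pm}-\sqrt\pi\Big\|_{\ell^2}^2\le2\sum_{a\le k}I(s_a;Y')\le2D\log(k+1).\tag{19}$$

Let $\mathrm e(t)=\exp(2\pi\mathrm it)$, extend $G'$ arbitrarily to $\mathbb Z^D$, and define

$$\Psi=\sqrt\pi\ \mathrm e(G'/6),\qquad\Psi_a^\pm=\sqrt{\pi_a^\pm}\ \mathrm e(G'/6).$$

We have $\pi_a^+(y+2\varphi_a)=\pi_a^-(y)$. For $y$ drawn from $\pi_a^-$, the increment $G'(y+2\varphi_a)-G'(y)$ has the law of $2\partial_aG'$. Since $|\mathrm e(t/3)-\mathrm e(t'/3)|^2\le\frac{14}3|t-t'|^2$, we obtain

$$\big\|\Psi_a^+(\cdot+2\varphi_a)-\mathrm e(t_a/3)\Psi_a^-\big\|_{\ell^2}^2\le\tfrac{14}3\,\mathbb E\big[(\partial_aG'-t_a)^2\,\big|\,\mathbf x\big].$$

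Replace both $\Psi_a^\pm$ by $\Psi$, using (19) and $|u+v+w|^2\le3(|u|^2+|v|^2+|w|^2)$. Averaging over $\mathbf x$ and using (18) gives

$$\mathbb E\,\frac1k\sum_{a\le k}\big\|\Psi(\cdot+2\varphi_a)-\mathrm e(t_a/3)\Psi\big\|_{\ell^2}^2\le\frac{6D\log(k+1)}k+14\eta.\tag{20}$$

By Plancherel's identity, the squared norm in (20) equals

$$\int_{[0,1]^D}|\hat\Psi(\theta)|^2\,\big|\mathrm e(2\theta\cdot\varphi_a)-\mathrm e(t_a/3)\big|^2\,d\theta.$$

The weight $|\hat\Psi|^2$ is a probability density that does not depend on $a$. Also $|\mathrm e(t)-\mathrm e(t')|\ge4|t-t'|_*$. Setting

$$L(\theta)=\frac1k\sum_{a\le k}\big|\theta\cdot\varphi(x^a)-\chi_A(x^a)/3\big|_*^2,$$

we conclude that

$$16\,\mathbb E\min_\theta L(\theta)\le\frac{6D\log(k+1)}k+14\eta.\tag{21}$$

**Step 4: no frequency fits.** Since $A\notin\mathcal R$, Lemma C gives $\mathbb EL(\theta)\ge\kappa_d$ for every fixed $\theta$. The summands of $L$ lie in $[0,1/4]$, so Hoeffding's inequality gives

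$$\Pr\big(L(\theta)<\kappa_d/2\big)\le e^{-8k\kappa_d^2}.$$

The function $L$ is 1-periodic in each coordinate and $D$-Lipschitz in the supremum norm. Take a union bound over a grid of $\lceil4D/\kappa_d\rceil^D$ points. If $C_1$ is large, then $\min_\theta L\ge\kappa_d/4$ with probability at least $1/2$. The left side of (21) is thus at least $2\kappa_d$.

For large $C_1$, we also have $6D\log(k+1)/k\le\kappa_d$ for all $D\ge1$. Hence $\eta\ge\kappa_d/14$, and (17) gives

$$\mathcal Q(f)\ge\frac{\kappa_d}7\,k\,\|f-\Pi f\|_2^2.$$

**Step 5: general densities.** A law with density at least $c_0$ is a mixture in which the uniform law has weight $c_0$. Take $K=\lceil4k/c_0\rceil$. By Chebyshev's inequality, at least $2k$ of the $K$ samples come from the uniform component with probability at least $1/2$.

Reveal the component of every sample, together with all the signs except those of the first $2k$ uniform samples. Further conditioning can only decrease the expected conditional variance. When there are at least $2k$ uniform samples, what remains is the problem of Steps 1–4. The left side of (16) is therefore at least $\mathcal Q(f)/2$. ∎

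## E Proof of Theorem 2

Let $g$ be a function of $(x^1,\dots,x^M,Y)$ with $|g|\le1$. We may average $g$ over permutations of the samples, since this changes neither $Y$ nor the expectations of $g$.

For $u\in[-1,1]$, let $\mathbb E_{(u)}$ denote expectation for i.i.d. samples with density $w+usb$. This density is at least $c_0$. Fix $u$ and define $f$ and $f_0$ by

$$g_1(x,s):=\mathbb E_{(u)}[g\,|\,x^1=x,s_1=s]-\mathbb E_{(u)}g=f_0(x)+sf(x).$$

Differentiating the product measure gives

$$\frac d{du}\mathbb E_{(u)}g=M\langle b,f\rangle_0.\tag{22}$$

Write the Efron–Stein decomposition $g=\sum_{U\subset[M]}g_U$ under $\mathbb E_{(u)}$ [20, Section 8.3]. The component $g_U$ depends only on the samples in $U$ and has mean zero in each of them. Distinct components are orthogonal, and the singleton components are $g_1(x^a,s_a)$. By symmetry, $\mathbb E_{(u)}g_U^2=W_{|U|}/\binom M{|U|}$ for some weights $W_j\ge0$ with $\sum_jW_j\le1$. In particular,

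$$c_0\|f\|_2^2\le\mathbb E_{(u)}g_1^2\le1/M.\tag{23}$$

Let $K$ be as in Lemma D. If $M<K$, then (22) and (23) already bound the derivative by the right side of (7).

Suppose that $M\ge K$, and let $G$ be the conditional expectation of $g$ given the first $K$ samples. The other samples are independent of these and enter $Y$ additively. Hence $G$ is a function of $x^1,\dots,x^K$ and $Y^{(K)}$ alone. Moreover,

$$G=\mathbb E_{(u)}g+\sum_{a\le K}f_0(x^a)+\sum_{a\le K}s_af(x^a)+\mathcal E,$$

where

$$\mathbb E_{(u)}\mathcal E^2=\sum_{j\ge2}W_j\frac{\binom Kj}{\binom Mj}\le\Big(\frac KM\Big)^2.$$

Thus $\sum_{a\le K}s_af(x^a)$ can be predicted from $x^1,\dots,x^K,Y^{(K)}$ with mean square error at most $(K/M)^2$. Lemma D now gives

$$\|f-\Pi f\|_2\le C\sqrt K/M.\tag{24}$$

Split the inner product in (22) into its parts in the range and in the kernel of $\Pi$. Eqs. (23) and (24) yield

$$\Big|\frac d{du}\mathbb E_{(u)}g\Big|\le C\Big(\sqrt M\,\|\Pi b\|_2+\sqrt K\,\|b-\Pi b\|_2\Big).$$

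Here $K\le C\min\{M,D\log(2D)\}$. Integrating over $u\in[-1,1]$ and taking the supremum over $g$ proves (7). ∎
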